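# Equidistant Nodes and a Stability Barrier for Diagonally Implicit Peer Methods of Order $s$ with High Adjoint Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer triplets for ODE constrained optimal control are built around a diagonally implicit $s$-stage standard method which satisfies order conditions for the state and for the adjoint. For four stages there is a six-parameter family of such methods, while the backward differentiation formula (BDF) solves the conditions for every $s$. We ask which other solutions survive as $s$ grows. We assume constant stepsizes, distinct nodes, nonzero weights, forward local order $s$ with superconvergence, and adjoint local order $q\le s$. If $q\ge\max\{7,s/2+3\}$, the nodes must be equidistant. For the order pair $(s,s-1)$ this applies from $s=8$ on, and the conclusion fails for $s=7$. If $q\ge4s/5+5$, the node spacing is $1/s$, $1/(s-1)$ or $1/(s-2)$ and the method is an explicitly described modification of BDF. For fixed $s-q$, the spectral radius of the zero-stability matrix grows faster than any exponential in $s$, however the free parameters are chosen. Hence, for fixed $s-q$, only finitely many stage numbers admit zero-stable methods.

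## 1 Introduction

When an optimal control problem

$$\text{minimize } C\big(y(T)\big)\quad\text{subject to}\quad y'=f(y,u),\quad y(0)=y_0,$$

is discretized before it is optimized, the time integrator also determines the scheme for the Lagrange multiplier. Accuracy of this adjoint scheme requires extra order conditions for Runge-Kutta methods [3] and is lost for most linear multistep methods [9]. For an $s$-stage Peer two-step method with stages $Y_{ni}\approx y(t_n+c_ih)$, the two schemes read

$$AY_n=BY_{n-1}+hKF(Y_n,U_n),\qquad A^{\mathsf T}P_n=B^{\mathsf T}P_{n+1}+h\nabla_YF(Y_n,U_n)^{\mathsf T}KP_n .$$

Here $A$ is lower triangular and $K$ is diagonal, so the stages are computed one after another.

Adjoint Peer methods were first analyzed in [10]. Lang and Schmitt [5, 6] combined such a *standard method* $(A,B,K)$ with special starting and end methods. In [5], the forward and adjoint local orders are $(s+1,s)$. For $s=3$ the admissible node differences form an algebraic curve, and the best methods are related to BDF. In [6], the local orders are lowered to $(s,s-1)$, and global order $s$ is sought through superconvergence. For $s=4$ this gives a six-parameter family which contains A-stable methods with quite irregular nodes.

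Further restrictions were found later. Those in [7] come from the boundary methods. For variable stepsizes, [8, Lemma 3.2] shows that the triangular form of $A$ imposes algebraic equations on the nodes, and a count of these equations suggests nonexistence for large $s$. Neither argument describes the standard method at constant stepsize. Counting cannot settle this case, because BDF solves the order conditions for every $s$, however overdetermined they are.

This paper asks whether the families of [5, 6] continue to higher orders, or whether only BDF remains. Table 1 summarizes the answer. Since the boundary steps play no role, the results apply with any starting and end procedure.

| Conclusion | general $q\le s$ | $q=s-1$ | $q=s$ |
|---|---|---|---|
| Equidistant nodes (Theorem 3.1) | $q\ge\max\{7,s/2+3\}$ | $s\ge8$, sharp | $s\ge7$ |
| Modified BDF (Theorem 4.1) | $q\ge4s/5+5$ | $s\ge30$ | $s\ge25$ |
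| No zero stability (Theorem 5.1) | $s-q$ fixed, $s$ large | $s$ large | $s$ large |

*Table 1: Consequences of adjoint local order $q$ for the methods of type $(s,q)$ defined in Section 2.1.*

BDF itself is unstable for $s\ge7$ [1, 4], but this does not imply the last line of the table. Coefficients which vary periodically can stabilize unstable multistep formulas [2], and the free parameters here may be arbitrarily large.

Section 2 eliminates $A$ and $B$ from the order conditions. The nodes are determined in Section 3, and their spacing and the weights in Section 4. Section 5 proves the stability barrier, and Section 6 gives a summary.

## 2 The Order Conditions in Polynomial Form

### 2.1 The Class of Methods

Let $3\le q\le s$. A method of *type $(s,q)$* has distinct real nodes $\mathbf c=(c_i)$ and real matrices $A,B,K$, where $A$ is nonsingular and lower triangular and $K=\operatorname{diag}(\kappa_i)$ is nonsingular. With $m=1$ and $\mathbf 1=(1,\dots,1)^{\mathsf T}$, it satisfies for polynomials $u,v$

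$$Au(\mathbf c)-Bu(\mathbf c-m\mathbf 1)=Ku'(\mathbf c),\qquad \deg u<s, \tag{1}$$

$$\mathbf 1^{\mathsf T}\big(A\mathbf c^s-B(\mathbf c-m\mathbf 1)^s-sK\mathbf c^{s-1}\big)=0, \tag{2}$$

$$A^{\mathsf T}v(\mathbf c)-B^{\mathsf T}v(\mathbf c+m\mathbf 1)=-Kv'(\mathbf c),\qquad \deg v<q. \tag{3}$$

These are the forward, superconvergence and adjoint conditions of [6], where $q=s-1$. The conditions of [5] imply them with $q=s$. No ordering of the nodes and no sign of the weights is assumed.

It is convenient to admit any real step length $m\ne0$. Then (1)–(3) and $A^{-1}B$ are invariant under a common shift of the nodes, a common scaling of $(\mathbf c,K,m)$, and a common scaling of $(A,B,K)$. We call these changes *normalizations*.

The $s$-step BDF method has the generating polynomial

$$\rho(\zeta)=\sum_{j=1}^s\frac{(1-\zeta)^j}{j}=\sum_{j=0}^s\alpha_j\zeta^j ,$$

and we set $\alpha_j=0$ for other $j$. As a Peer method, it is given by

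$$c_j^*=j,\quad m^*=s,\quad K^*=I,\quad a^*_{ij}=\alpha_{i-j},\quad b^*_{ij}=-\alpha_{i-j+s}.$$

It satisfies (1) and (3) up to degree $s$, since $\sum_j\alpha_ju(t\mp j)=\pm u'(t)$ for $\deg u\le s$. Stars always refer to this method.

### 2.2 Elimination of $B$

Let $\mathcal B$ be the span of the monomials $x^iy^j$ with $i<q$, $j<s$, and put

$$a(G)=\sum_{i,j}a_{ij}G(c_i,c_j),\qquad b(G)=\sum_{i,j}b_{ij}G(c_i,c_j-m).$$

On polynomials of one variable, the map $f\mapsto f(\cdot+m)-f$ is onto and its kernel consists of the constants. Hence functionals $\ell$ and $\ell_k$ are defined by

$$\ell\big(f(\cdot+m)-f\big)=\sum_{i=1}^s\kappa_if'(c_i),\qquad \ell_k(f)=\ell(f)+\sum_{i\le k}\kappa_if'(c_i). \tag{4}$$

For real $\theta_0,\dots,\theta_{q-2}$, with $\theta_\nu=0$ for $\nu<0$, define $\tau$ on $\mathcal B$ by

$$\tau(x^iy^j)=(-1)^{i+1}\frac{i!\,j!}{i+j+1}\,\theta_{i+j-s}. \tag{5}$$

This is a combination of the classical apolar pairings of two polynomials.

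**Lemma 2.1** *Given $\mathbf c,K,m,A$, a matrix $B$ satisfying (1)–(3) exists if and only if, for some $\theta_0,\dots,\theta_{q-2}$,*

$$a(G)=\sum_i\kappa_iG_y(c_i,c_i)+\ell\big(G(t,t)\big)+\tau(G),\qquad G\in\mathcal B. \tag{6}$$

**Proof:** Let $\mathcal B^+=\mathcal B\oplus\mathbb Ry^s$, $D=\partial_x+\partial_y$ and $SG=G(x+m,y+m)$. For $G\in\mathcal B^+$, conditions (1)–(3) give

$$a(G)-b(G)=\sum_i\kappa_iG_y(c_i,c_i),\qquad a(G)-b(SG)=-\sum_i\kappa_iG_x(c_i,c_i). \tag{7}$$

Their difference is

$$b(SG-G)=\sum_i\kappa_i(DG)(c_i,c_i), \tag{8}$$

which on $\mathcal B$ is the combined order condition of [5, 7]. By (4), it says that $\tilde\tau(G):=b(G)-\ell(G(t,t))$ vanishes on $(S-I)\mathcal B^+$. Since $S=\exp(mD)$, this space equals $D\mathcal B^+\subset\mathcal B$. Testing with $D(x^iy^j)$ shows that (8) holds exactly if the numbers $(-1)^i\tilde\tau(x^iy^j)/(i!j!)$ depend on $i+j$ only and vanish for $i+j<s$. This is the form (5), and (6) follows from the first identity in (7).

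Conversely, assume (6) and define $B$ by (1). Then the first identity in (7) holds on $\mathcal B$. Hence $\tilde\tau=\tau$ there, and (8) holds on $\mathcal B^+$. This yields the second identity in (7) on $\mathcal B$, which is (3). Finally, (3) with $v=1$ gives the second identity for $G=y^s$. Then (8) gives the first one for $y^s$, which is (2). $\square$

The same argument with $G=x^q$ shows that the adjoint superconvergence condition of [6] follows from (1)–(3).

### 2.3 Elimination of $A$

From now on we write

$$\mu=s-q+2,\qquad \pi_k(y)=\prod_{j\le k}(y-c_j),\qquad \chi_l(x)=\prod_{j>l}(x-c_j),\qquad\omega=\pi_s ,$$

and $\sigma(G)=\tau((x-y)G)$. By (5),

$$\sigma(x^iy^j)=(-1)^i\,i!\,j!\,\theta_{i+j+1-s},\qquad i\le q-2,\ j\le s-2. \tag{9}$$

**Lemma 2.2** *If a lower triangular matrix $A$ satisfies (6), then*

$$\kappa_k\omega'(c_k)=(-1)^{s-k}(k-1)!\,(s-k)!\,\theta_0,\qquad \mu\le k\le s-1, \tag{10}$$

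$$\sigma(\chi_l\pi_k)=0,\qquad \mu\le l\le k\le s-2, \tag{11}$$

*and, for $\mu\le k\le s-1$,*

$$\ell_k(t^{i+j}\omega)+\tau(x^iy^j\chi_k\pi_k)=0,\qquad 0\le i\le k+1-\mu,\quad 0\le j\le s-1-k. \tag{12}$$

*Conversely, (10), (11) and the case $k=s-1$ of (12) imply that such a matrix exists.*

**Proof:** Let $\mathcal I\subset\mathcal B$ consist of the polynomials vanishing at all points $(c_i,c_j)$ with $j\le i$. A triangular solution exists if and only if the right-hand side of (6) vanishes on $\mathcal I$. In the stated index ranges, $\mathcal I$ contains

$$(x-y)\chi_k\pi_{k-1},\qquad (x-y)\chi_l\pi_k,\qquad x^iy^j\chi_k\pi_k .$$

Inserting these polynomials gives (10), (11) and (12), respectively.

With $k=s-1$ in the third group, we have $\binom q2$ polynomials. They are linearly independent, as is seen by first setting $x=y$. It remains to show that they span $\mathcal I$. The products $\chi_l\pi_k$ with $\mu-1\le l\le s$, $0\le k<s$, form a basis of $\mathcal B$. For those with $l>k$, the values at the points $(c_l,c_{k+1})$ form a nonsingular triangular matrix. Only $\binom q2$ products have $l\le k$, so $\dim\mathcal I\le\binom q2$. $\square$

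**Remark 2.1** For $q=s-1$, the lemma leaves $\binom{s-1}2$ equations for $3s-4$ unknowns modulo normalizations, and $A$ has one further free parameter. For $s=4$, this count reproduces the six parameters of [6].

## 3 The Triangular Form Forces Equidistant Nodes

### 3.1 Conditions on the Nodes

Equations (11) contain neither $K$ nor $m$. Due to superconvergence, the first of them are linear in the nodes.

**Theorem 3.1** *A method of type $(s,q)$ with $q\ge7$ can be normalized such that $\theta_0=1$ and*

$$c_j=j\quad(\mu<j\le s-2),\qquad \{c_{s-1},c_s\}=\{s-1,s\},\qquad \sum_{j\le\mu}c_j^\nu=\sum_{j\le\mu}j^\nu\quad(1\le\nu\le q-4).$$

*If also $2q\ge s+6$, then $\{c_1,\dots,c_\mu\}=\{1,\dots,\mu\}$, so the set of nodes is equidistant. In this case, $\kappa_j=1$ for $\mu<j\le s-2$ and $\theta_\nu=\theta_\nu^*$ for $\nu\le q-3$.*

**Proof:** By (10) we have $\theta_0\ne0$. With (9), the case $l=k$ of (11) reads

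$$\frac1{s-k}\sum_{j>k}c_j-\frac1k\sum_{j\le k}c_j=-\frac{\theta_1}{\theta_0},\qquad \mu\le k\le s-2 .$$

The arithmetic progression with increment $-2\theta_1/(s\theta_0)$ and total sum $\sum_jc_j$ satisfies the same equations. So it has the same partial sums as the nodes for these $k$, and its terms agree with $c_j$ for $\mu<j\le s-2$. The increment is nonzero because the nodes are distinct. We normalize the progression to $1,\dots,s$ and then scale to $\theta_0=1=\theta_0^*$. This gives $\theta_1=\theta_1^*$.

Number the coefficients of a monic polynomial from the top, the leading one having index $0$. Let $2\le\nu\le q-3$. Assume that the numbers $\theta_j$ and the coefficients of $\pi_\mu$ and $\chi_{s-2}$ agree with those of BDF for all indices below $\nu$. This has just been shown for $\nu=2$. Let $\xi$ and $\eta$ be the deviations from BDF of the coefficients with index $\nu$ in $\pi_\mu$ and $\chi_{s-2}$.

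All other factors of $\pi_k$ and $\chi_l$ in (11) are those of BDF. Subtracting the starred equation from (11) for $k=l+\nu-1$ therefore gives

$$\theta_\nu-\theta_\nu^*+\frac{(l-1)!}{(l+\nu-1)!}\,\xi+(-1)^\nu\frac{(s-l-\nu)!}{(s-l)!}\,\eta=0,\qquad \mu\le l\le s-1-\nu . \tag{13}$$

These are $q-2-\nu$ equations.

For $\nu=2$ there are at least three. As functions of $l$, the factor of $\xi$ is decreasing, that of $\eta$ is increasing, and both are strictly convex. The first difference of (13) shows that $\xi$ and $\eta$ have the same sign, and the second difference then shows that both vanish. Hence $\chi_{s-2}=\chi_{s-2}^*$ and $\theta_2=\theta_2^*$.

For $3\le\nu\le q-4$ we have $\eta=0$ and at least two equations, so $\xi=0$ and $\theta_\nu=\theta_\nu^*$. Newton's identities now give the power sums.

If $2q\ge s+6$, then $\mu\le q-4$ and $\pi_\mu=\pi_\mu^*$. Equation (13) with $\nu=q-3$ yields $\theta_{q-3}=\theta_{q-3}^*$, and (10) yields the weights. $\square$

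### 3.2 Sharpness

The condition $2q\ge s+6$ cannot be relaxed in general. The proof deforms BDF and verifies the rank condition of the implicit function theorem modulo a prime.

**Theorem 3.2** *Let $s\ge7$ be prime. Let $q=(s+3)/2$, or let $q=(s+5)/2$ and*

$$\sum_{j=1}^{(s-3)/2}\frac1j\not\equiv1\pmod s. \tag{14}$$

*Then there are methods of type $(s,q)$ with positive weights and non-equidistant nodes, arbitrarily close to BDF. In particular, this holds for the types $(7,6)$, $(11,8)$ and $(13,9)$.*

**Proof:** In the two cases, $\mu=q-1$ and $\mu=q-3$. Take $c_j=j$ for $j>\mu$, and let $c_1,\dots,c_\mu$ be the zeros of $(t-1)\cdots(t-\mu)+\varepsilon$. For small $\varepsilon\ne0$, the nodes are real, distinct and not equidistant.

With $\theta_\nu=\theta_\nu^*$ for $\nu<q-3$, all equations (11) with $k-l+1<q-3$ hold, since they do not involve $\varepsilon$. The remaining one defines $\theta_{q-3}$, and (10) defines $\kappa_\mu,\dots,\kappa_{s-1}$. In (12) with $k=s-1$, the equation $i=q-2$ can be solved last for $\theta_{q-2}$. The other equations prescribe $\ell_{s-1}(\omega g)$ for $\deg g\le q-3$. They are to be solved for $\kappa_s,\kappa_1,\dots,\kappa_{\mu-1},m$.

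As a formal series in $z$, (4) gives

$$\ell_{s-1}(e^{zt})=\frac{z\sum_j\kappa_je^{c_jz}}{1-e^{-mz}}-z\kappa_se^{c_sz}.$$

At BDF, the derivatives of $\ell_{s-1}$ with respect to the unknowns are therefore $L_0,L_1,\dots,L_{\mu-1},-\hat L$, where

$$L_j(f)=\sum_{i\ge0}\beta_is^{i-1}\frac{f^{(i)}(j)}{i!},\qquad \hat L(f)=L_0(\Phi'),\qquad \Phi(t)-\Phi(t-1)=f(t).$$

Here $\beta_i$ are the Bernoulli numbers with $\beta_1=\frac12$. We compute in the ring of rationals whose denominators are prime to $s$. It contains $s\beta_i$ by the von Staudt-Clausen theorem. So, for polynomials over this ring,

$$L_j(f)\equiv\frac{f(j)}s+\frac{f'(j)}2+\frac{sf''(j)}{12}\pmod{s^2}. \tag{15}$$

Use the basis $f_0=\omega^*$ and $f_\nu=t(t-1)\cdots(t-s-\nu+1)$ for $1\le\nu\le q-3$. Then $f_\nu=\omega^*g_\nu$ with $g_\nu\equiv t(t-1)\cdots(t-\nu+1)$ modulo $s$. Since $\omega^*\equiv t^s-t$ and $\omega^*(0)/s\equiv1$, we obtain

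$$L_0(f_\nu)\equiv\tfrac12g_\nu(0),\qquad L_j(f_\nu)\equiv-\tfrac12g_\nu(j)\quad(1\le j<\mu)\pmod s .$$

These values vanish for $\nu>j$ and are nonzero for $\nu=j$. This proves full rank in the first case.

In the second case, one more functional is needed. For $f_0$ take $\Phi=t\omega^*/(s+1)$, and for the other $f_\nu$ take $\Phi=(t+1)f_\nu/(s+\nu+1)$. Each has the form $t(t-s)E(t)$, and (15) gives $\hat L(f_\nu)/s\equiv-E'(0)/2$ modulo $s$. For $\nu=\mu$, the number $E(0)$ is a unit and

$$\frac{E'(0)}{E(0)}\equiv1-\sum_{j=1}^{\mu-1}\frac1j\not\equiv0$$

by (14). Thus $L_0,\dots,L_{\mu-1},\hat L/s$ applied to $f_0,\dots,f_\mu$ form a nonsingular triangular matrix modulo $s$.

In both cases, the implicit function theorem gives solutions for small $\varepsilon$. By the proof of Lemma 2.2, the system (6) for triangular $A$ has constant rank. So $A$ may be chosen close to $A^*$, and Lemma 2.1 supplies $B$. For $s=7,11,13$, the sums in (14) are $3/2$, $25/12$ and $137/60$, and the condition holds. $\square$

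## 4 Determination of the Spacing and the Weights

After Theorem 3.1, the spacing of the original nodes is $1/|m|$, and $m$ is still unknown. It need not be an integer for small $s$: for $s=3$, the order conditions in [5, Section 5.1] have solutions with irrational spacing. Such solutions disappear for large $s$ and $q$.

From now on we renumber the stages such that $c_j=j$. Then $A$ is lower triangular apart from a leading block of size $\mu$ and a trailing block of size $2$. Let $\lambda_1,\dots,\lambda_s$ be the Lagrange polynomials of the nodes.

**Theorem 4.1** *Let a method of type $(s,q)$ with $5q\ge4s+25$ be normalized as in Theorem 3.1 and numbered as above. Then $m\in\{s-2,s-1,s\}$ and*

$$\kappa_j+\kappa_{j+m}=1\quad(1\le j\le s-m),\qquad \kappa_j=1\quad(s-m<j\le m). \tag{16}$$

*For $\deg v<q$ and $\deg u<s$,*

$$v(\mathbf c)^{\mathsf T}(A-A^*)u(\mathbf c)=\sum_{i\le s-m}(1-\kappa_i)v'(i)u(i)-\sum_{i>m}(1-\kappa_i)v(i)u'(i). \tag{17}$$

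*In particular, in all columns $j>\mu$,*

$$a_{ij}=\alpha_{i-j}\quad(i\le m),\qquad a_{ij}=\alpha_{i-j}-(1-\kappa_i)\lambda_j'(i)\quad(i>m). \tag{18}$$

**Proof:** The assumption means $s\ge5\mu+15$ and implies both assumptions of Theorem 3.1. Fix $k=\mu+1$ and put $L=\ell_k-\ell_k^*$. By (12) and Theorem 3.1, $L(\omega g)=0$ for $\deg g\le q-3$. On polynomials of degree at most $s+q-3$, the functional $L$ is therefore a combination of the values at $1,\dots,s$.

Let $f(t)=\Phi(t)-\Phi(t-1)$. From (4) we get $\ell_k^*(f)=\Phi'(k)$. Put $\Delta_j=\kappa_j-\kappa_{j+1}$ with $\kappa_0=\kappa_{s+1}=0$. Since $\kappa_j=1$ for $\mu<j\le s-2$, summation by parts gives, for every polynomial $\Phi$,

$$L\big(f(\cdot+m)-f\big)=\sum_{j=s-2}^s\Delta_j\Phi'(j)+\sum_{j=0}^\mu\Delta_j\Phi'(j+m). \tag{19}$$

For $\deg\Phi\le s+q-1$, the left-hand side equals $\sum_{j=0}^s\eta_j(\Phi(j+m)-\Phi(j))$ with certain constants $\eta_j$. Put $R(x)=\sum_j\eta_j/(x-j)$. Expanding $1/(x-t)$ in powers of $t$ shows that, for $x\to\infty$,

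$$\Psi(x):=\sum_{j=s-2}^s\frac{\Delta_j}{(x-j)^2}+\sum_{j=0}^\mu\frac{\Delta_j}{(x-m-j)^2}+R(x)-R(x-m)=O(x^{-s-q-1}).$$

We claim that $\Psi=0$. Let $W,P,Q$ be the monic polynomials with the zero sets $\{0,\dots,s\}$, $\{s-2,s-1,s\}$ and $\{0,\dots,\mu\}$, and put

$$U(x)=W(x+m)P(x+m)Q(x),\qquad V(x)=W(x-m)P(x)Q(x-m).$$

Then $N=\Psi WV$ is a polynomial of degree at most $2\mu+3$, and $N(x+m)=\Psi(x+m)W(x)U(x)$. Clearing denominators term by term gives, for every value of $m$,

$$N(j)=(RW)(j)\,V(j),\qquad N(j+m)=-(RW)(j)\,U(j),\qquad \mu<j<s-2. \tag{20}$$

The zeros of each of $W,P,Q$ are consecutive integers. Hence there are monic cubics $U_0,U_1,V_0,V_1$ with $U(x+1)U_0(x)=U(x)U_1(x)$ and $V(x+1)V_0(x)=V(x)V_1(x)$. By (20), the polynomial

$$Z(x)=N(x+1)N(x+m)U_1(x)V_0(x)-N(x)N(x+m+1)U_0(x)V_1(x)$$

vanishes at $\mu+1,\dots,s-4$. These are at least $4\mu+11$ points.

Suppose that $\Psi\ne0$, and put $\Gamma(x)=\Psi(x+m)/\Psi(x)$, so that $\Gamma(\infty)=1$. The quotient of the two terms of $Z$ is $\Gamma(x)/\Gamma(x+1)=1+O(x^{-2})$. Hence $\deg Z\le2\deg N+4\le4\mu+10$, and $Z=0$. Now the rational function $\Gamma$ is periodic, so $\Gamma=1$. Then $\Psi$ is periodic as well. As it vanishes at infinity, this is a contradiction, and the claim is proved.

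Thus all double poles of $\Psi$ cancel. Since $\Delta_0=-\kappa_1\ne0$, we get $m\in\{s-2,s-1,s\}$. Moreover, $\Delta_j+\Delta_{j+m}=0$ for $0\le j\le s-m$, and $\Delta_j=0$ for $s-m<j<m$. This gives (16). It also shows that (19) vanishes for all $\Phi$, so $L=0$.

Equation (12) with $i+j=q-2$ now gives $\theta_{q-2}=\theta_{q-2}^*$, so $\tau=\tau^*$. Subtracting the starred version of (6) yields (17). Finally, take $u=\lambda_j$ with $j>\mu$. Column $j$ of $A-A^*$ is supported in the last $q-2$ rows, where $v$ may take arbitrary values. This proves (18). $\square$

**Remark 4.1** For $m<s$, consecutive steps share one or two time points, and (16) splits the BDF weight between the two copies. If no time point is shared, then $m=s$, $K=I$, and the right-hand side of (17) vanishes. For $q=s\ge25$, such a method is BDF. For $q=s-1$, $s\ge30$ and originally increasing nodes, it belongs to the one-parameter family

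$$A=A^*+\beta\,\Big((-1)^{i-1}\tbinom{s-1}{i-1}\Big)_{i=1}^s\,e_1^{\mathsf T},\qquad\beta\in\mathbb R .$$

By Lemma 2.1, every nonsingular matrix of this family defines a method of type $(s,s-1)$.

## 5 The Remaining Parameters Cannot Restore Zero Stability

We fix $d=s-q\ge0$, so that $\mu=d+2$, and take $s$ so large that Theorem 4.1 applies. The nonzero eigenvalues of $A^{-1}B$ are the reciprocals of the zeros of $p(w)=\det(A-wB)$. The corresponding polynomial for $m$ steps of BDF is

$$p_0(w)=\prod_{\zeta^m=w}\rho(\zeta)=\rho(0)^m(1-w)\prod_{j=1}^{s-1}\Big(1-\frac w{w_j}\Big),\qquad w_j=\zeta_j^m,$$

where $1,\zeta_1,\dots,\zeta_{s-1}$ are the zeros of $\rho$. We will write $p/p_0$ as a determinant of fixed size and show that it cannot compensate for the growth of $p_0$.

### 5.1 Reduction to a Determinant of Fixed Size

A Laurent polynomial is called *short* if its exponents are bounded in modulus by a constant depending only on $d$. Its coefficients are not restricted. With $\mathbf z(\zeta)=(\zeta^j)_{j=-\mu}^{\mu}$, define

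$$T(w)=\frac1m\sum_{\zeta^m=w}\frac{(1-\zeta)^{s+q}}{\rho(\zeta)}\,\mathbf z(\zeta)\mathbf z(\zeta)^{\mathsf T}.$$

Let $\mathcal S$ be the set of polynomials $Z\mapsto\det(\Gamma_0+\Gamma_1Z)$ in the entries of $Z$, where all three matrices are complex and square of size $2\mu+1$. Each member is a multiple of one for which $(\Gamma_0,\Gamma_1)$ has orthonormal rows, and these form a compact set of nonzero polynomials. Hence $\mathcal S$ is a closed cone.

**Lemma 5.1** *For $wp_0(w)\ne0$ we have $p(w)=p_0(w)\,\phi_w(T(w))$, where $\phi_w\in\mathcal S$ and the coefficients of $\phi_w$ are short Laurent polynomials in $w$.*

**Proof:** For each stage $i$, consider the sequences

$$r_i(j)=a_{ij}-b_{i,j+m},\qquad t_i(j)=\alpha_{i-j},\qquad d_i(j)=\lambda_j'(i),\qquad j\in\mathbb Z,$$

where undefined entries are zero. Applied to the values of a polynomial of degree less than $s$, $t_i$ and $d_i$ give its derivative at $i$, and $r_i$ gives $\kappa_i$ times this derivative. Hence

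$$r_i-\kappa_it_i=h_i\nabla^s,$$

where $h_i$ has finite support and $\nabla$ is the bi-infinite backward difference matrix.

For $i\le m$, equations (16) and (18) show that the left-hand side is supported in $[1-s,\mu]$. So $h_i$ is supported in $[1,\mu]$. For $i>m$, the same holds after subtracting $(1-\kappa_i)(t_i-d_i)$, which is supported in $[i-s,s]$. In this case $h_i$ is supported in $[1,\mu]\cup[m+1,s]$.

Form a bi-infinite matrix $\mathbb M$ by adding $r_i(\cdot-nm)$ to row $i+nm$, for all stages $i$ and all $n\in\mathbb Z$. Form $\mathbb H$ from the $h_i$ in the same way. By (16),

$$\mathbb M=(\alpha_{i-j})_{i,j\in\mathbb Z}+\mathbb H\nabla^s .$$

If $v$ is a polynomial sequence of degree less than $q$, then (3) and (16) give $v^{\mathsf T}\mathbb H\nabla^s=0$. So $v^{\mathsf T}\mathbb H$ is a polynomial sequence. It vanishes outside $[1,\mu]+m\mathbb Z$ and is therefore zero. The columns $j=1,\dots,\mu$ of $\mathbb H$ are supported in the rows $1,\dots,s$. Consequently,

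$$\sum_i\mathbb H_{ij}\zeta^i=(1-\zeta)^qX_j(\zeta)$$

with polynomials $X_j$ of degree at most $d$.

Now let $\zeta,\xi$ run through the $m$-th roots of $w$, and put $y_\zeta=(\zeta^i)_{i=1}^s$, $x_\xi=(\xi^{-j})_{j=1}^s$ and $M=A-wB$. For $1\le i,j\le s-m$,

$$\begin{aligned}
y_\zeta^{\mathsf T}Mx_\xi&=m\rho(\zeta)\delta_{\zeta\xi}+(1-\zeta)^q(1-\xi)^s\textstyle\sum_{k=1}^\mu X_k(\zeta)\xi^{-k},\\
e_i^{\mathsf T}Mx_\xi&=\kappa_i\xi^{-i}\rho(\xi)+(1-\xi)^s\textstyle\sum_{k=1}^\mu h_i(k)\xi^{-k},\\
y_\zeta^{\mathsf T}Me_{j+m}/w&=\kappa_{j+m}\zeta^j\rho(\zeta)+(1-\zeta)^q\tilde X_j(\zeta),\\
e_i^{\mathsf T}Me_{j+m}/w&=-b_{i,j+m}.
\end{aligned}$$

The third line follows from (3). Its left-hand side has exponents in $[-1,s]$, so $\tilde X_j$ has exponents in $[-1,\mu]$.

The determinants of the two bases $(y_\zeta/m,\,e_i)$ and $(x_\xi,\,e_{j+m}/w)$ have a constant product $\pm1$. Hence

$$\pm p(w)=\det\begin{pmatrix}\mathsf R+\mathsf UX_{11}\mathsf V^{\mathsf T}&\mathsf R\mathsf E_1+\mathsf UX_{12}\\ \mathsf E_2^{\mathsf T}\mathsf R+X_{21}\mathsf V^{\mathsf T}&X_{22}\end{pmatrix}$$

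with constant matrices $X_{ik}$ and $\mathsf R=\operatorname{diag}\rho(\zeta)$. The rows of $\mathsf U$ and $\mathsf V$ are $(1-\zeta)^q\mathbf z(\zeta)^{\mathsf T}/m$ and $(1-\zeta)^s\mathbf z(\zeta)^{\mathsf T}$. The columns of $\mathsf E_1,\mathsf E_2$ are constant multiples of $(\zeta^{\pm j})_\zeta$ with $j\le2$.

Block row and column operations remove $\mathsf R\mathsf E_1$ and $\mathsf E_2^{\mathsf T}\mathsf R$. They change $X_{12},X_{21},X_{22}$ by expressions in $\mathsf V^{\mathsf T}\mathsf E_1$, $\mathsf E_2^{\mathsf T}\mathsf U$ and $\mathsf E_2^{\mathsf T}\mathsf R\mathsf E_1$. These are short in $w$, because summation over the roots keeps only the powers $\zeta^{nm}=w^n$. Since $\mathsf V^{\mathsf T}\mathsf R^{-1}\mathsf U=T(w)$, the matrix determinant lemma gives, with the changed blocks,

$$\pm p(w)=p_0(w)\det\begin{pmatrix}I+X_{11}T(w)&X_{12}\\X_{21}T(w)&X_{22}\end{pmatrix}.$$

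The last block column does not contain $T$. Eliminating it by row operations shows that, for fixed $w$, this determinant is a member of $\mathcal S$ evaluated at $T(w)$. $\square$

### 5.2 The Limit for Large Stage Numbers

The next lemma uses classical arguments for partial sums of power series. An integral representation of $\rho$ is also the basis of [4]. We write $u=1-\zeta$, $u_j=1-\zeta_j$ and $\gamma_j=u_j^{s+q}/(u_j^s-1)$.

**Lemma 5.2** *The zeros $\zeta_j$ are simple. For $s\to\infty$, the $u_j$ tend uniformly to the unit circle and become equidistributed on it. Uniformly in $j$, we have $|\gamma_j|+|\zeta_j|^{-1}\le e^{o(s)}$. For fixed $r_0>0$, uniformly for $|\zeta_j|\ge r_0$,*

$$\gamma_j/s=-\zeta_ju_j^{-d-1}\log\zeta_j+o(1). \tag{21}$$

**Proof:** We have

$$\frac{1-u}u\,\rho=1-\sum_{i=1}^{s-1}\frac{u^i}{i(i+1)}-\frac{u^s}s .$$

So $1$ is a convex combination of $u_j,\dots,u_j^s$, with weight $\frac12$ on $u_j\ne1$. This implies $|u_j|>1$ and $1-\operatorname{Re}u_j\le|u_j|^s-1$, and hence $|\zeta_j|^2\le3(|u_j|^s-1)$. The zeros are simple since $\zeta\rho'(\zeta)=u^s-1$.

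For $|u|\ge1+\varepsilon$, the function $su^{-s}\rho$ converges uniformly to $u/(u-1)$. Thus $\max_j|u_j|\to1$. By Newton's identities, $\sum_ju_j^{-k}$ is independent of $s$ for $s>k$, and equidistribution follows from Weyl's criterion. Together with

$$1\le|\rho(0)-\rho(\zeta_j)|\le s|\zeta_j||u_j|^s,$$

the preceding estimates give the bounds $e^{o(s)}$.

Finally, for $u$ near the unit circle and $|\zeta|\ge r_0$,

$$\rho=\int_0^u\frac{1-t^s}{1-t}\,dt=-\log\zeta-\frac{u^{s+1}}{s\zeta}\big(1+O(1/s)\big).$$

Setting $\rho=0$ gives (21). $\square$

We expand the summand of $T$ in partial fractions. The mean of $\zeta/(\zeta-\zeta_j)$ over the $m$-th roots of $w$ is $w/(w-w_j)$. Therefore

$$T(w)=\Lambda(w)+\sum_{j=1}^{s-1}\frac{w}{w-w_j}\,\gamma_j\,\mathbf z(\zeta_j)\mathbf z(\zeta_j)^{\mathsf T} \tag{22}$$

with a short Laurent polynomial $\Lambda$. In the limit, the sum will lead to the matrix

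$$\Omega(r)=-\frac1{2\pi}\int_{r_0<|\zeta|<r}\zeta u^{-d-1}\log\zeta\;\mathbf z(\zeta)\mathbf z(\zeta)^{\mathsf T}\,d\varphi,\qquad u=1-\zeta=e^{\mathrm i\varphi},$$

which is analytic for $r_0<r<1$.

**Lemma 5.3** *If $\psi\in\mathcal S$ is nonzero, then $\psi(\Omega(r))$ does not vanish identically.*

**Proof:** Write $\psi(Z)=\det(\Gamma_0+\Gamma_1Z)$. By row operations, $\Gamma_1$ consists of a block $Y^{\mathsf T}$ of full row rank followed by zero rows. The corresponding last rows of $\Gamma_0$ are independent. Let the columns of $X$ be a basis of their kernel. Then $\psi(Z)$ is a nonzero multiple of $\det(Z_0+Y^{\mathsf T}ZX)$ with a constant matrix $Z_0$.

Put $r=|1-u|$ with $u$ on the upper unit circle, and let

$$E(u)=(1-u)u^{-d-1}\mathbf z(1-u)\mathbf z(1-u)^{\mathsf T}.$$

Then

$$\frac{d\Omega}{du}=-\frac{E(u)\log(1-u)+E(1/u)\log(1-1/u)}{2\pi\mathrm i\,u}.$$

Continue $\Omega$ analytically into $0<|u|<1$. One circuit around the origin adds $E(1/u)/u$ to the derivative. After $n$ circuits, $\Omega$ has therefore become $\Omega+n\Theta+\binom n2\Theta_0$, where $\Theta'=E(1/u)/u$ and $\Theta_0$ is constant.

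Suppose that $\psi(\Omega)\equiv0$. Then $\psi(\Omega+n\Theta+\binom n2\Theta_0)$ vanishes as a polynomial in $n$. Change bases such that $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$ and $Y^{\mathsf T}\Theta_0X=\operatorname{diag}(I,0)$. Divide the first block row of the determinant by $n^2$ and the second by $n$, and let $n\to\infty$. It follows that the block $\Xi=Y_2^{\mathsf T}\Theta X_2$ is nonempty and singular for all $u$.

Its derivative has the form $\Xi'=\mathbf f\mathbf g^{\mathsf T}$. The components of $\mathbf f$ are linearly independent functions, and so are those of $\mathbf g$, because $X_2$ and $Y_2$ have full column rank. On a disc where $\Xi$ has constant rank, choose holomorphic bases $X_0,Y_0$ of its right and left kernels. Differentiating $\Xi X_0=0$ gives $(Y_0^{\mathsf T}\mathbf f)(\mathbf g^{\mathsf T}X_0)=0$. One factor vanishes identically, and by symmetry we may assume it is the second.

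Then $\Xi X_0'=-\Xi'X_0=0$, so the kernel of $\Xi$ does not depend on $u$. It contains a constant vector $x\ne0$, and $\mathbf g^{\mathsf T}x\equiv0$. This contradicts linear independence. $\square$

### 5.3 The Stability Barrier

**Theorem 5.1** *For every integer $d\ge0$ and every $C>1$ there is a number $s_0$ such that the spectral radius of every method of type $(s,s-d)$ with $s\ge s_0$ satisfies*

$$\varrho(A^{-1}B)>C^s .$$

*In particular, zero-stable methods of type $(s,s-d)$ exist for only finitely many $s$.*

**Proof:** Assume that there are methods with $\varrho(A^{-1}B)\le C^s$ for a sequence $s\to\infty$. We pass to subsequences freely. Fix $0<r_0<1/C$ and a compact interval $J\subset(r_0,1/C)$ of positive length. For $w=r^me^{\mathrm i\vartheta}$ with $r\in J$, the assumption gives

$$p(w)/p(0)=\det(I-wA^{-1}B)\to1 . \tag{23}$$

The function

$$g(z)=\Big|\frac z{z-1}-1_{|z|>1}\Big|+\Big|\log|1-z|-\log^+|z|\Big|$$

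is integrable with respect to $d\log|z|\,d\arg z$. Since $d\log|w|=m\,dr/r$, the integral of $\sum_jg(w/w_j)$ over $(r,\vartheta)\in J\times[0,2\pi]$ is bounded in $s$. Along a subsequence we thus have

$$\sum_jg(w/w_j)=o(s)\quad\text{for almost all }(r,\vartheta). \tag{24}$$

Define

$$\hat T(w)=s^{-2}\Big(T(w)-\Lambda(w)-\sum_{|\zeta_j|<r_0}\gamma_j\mathbf z(\zeta_j)\mathbf z(\zeta_j)^{\mathsf T}\Big).$$

Where (24) holds, $\hat T(w)\to\Omega(r)$. Indeed, by (22) and Lemma 5.2, the zeros with $|\zeta_j|<r_0$ contribute at most $e^{o(s)}(r_0/r)^m$. For the other zeros, $\gamma_j=O(s)$. So (24) allows us to replace $w/(w-w_j)$ by $1_{|\zeta_j|<r}$, and (21) with equidistribution gives the limit.

By Lemma 5.1, $p(w)=p_0(w)\psi_w(\hat T(w))$, where $\psi_w=\sum_\nu w^\nu\psi^{(\nu)}$ is short, not identically zero, and has values in $\mathcal S$. The convex piecewise linear function

$$\log r\mapsto\max_\nu\big(\log\|\psi^{(\nu)}\|+\nu m\log r\big)$$

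has a bounded number of corners. Along a subsequence, one fixed index $\nu$ therefore attains the maximum on a fixed subinterval of $J$. In the interior $J'$ of this interval, all other terms are smaller by a factor which decays exponentially in $m$. Along a further subsequence,

$$\frac{\psi_w}{w^\nu\|\psi^{(\nu)}\|}\to\psi,\qquad r\in J',$$

where $\psi$ has norm one and does not depend on $(r,\vartheta)$. Since $\mathcal S$ is a closed cone, $\psi\in\mathcal S$.

By Lemma 5.3, we can choose two points $(r,\vartheta)$ and $(r',\vartheta')$ with $r<r'$ in $J'$ at which (24) holds and $\psi(\Omega)\ne0$. For the corresponding $w,w'$,

$$\log\Big|\frac{p(w')}{p(w)}\Big|=\log\Big|\frac{p_0(w')}{p_0(w)}\Big|+O(s)\ \ge\ m\log\frac{r'}r\cdot\#\{j:|\zeta_j|<r\}-O(s),$$

where (24) was used again. By equidistribution, the right-hand side grows like a positive multiple of $s^2$. This contradicts (23). $\square$

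## 6 Summary

The free choice of nodes that led to the A-stable four-stage triplets of [6] exists only for small stage numbers. Consider diagonally implicit standard methods with constant stepsize, distinct nodes, nonzero weights, local orders $(s,s-1)$ and forward superconvergence. Their nodes are equidistant for $s\ge8$, and this bound is sharp. For $s\ge30$ they are the modifications of BDF described in Theorem 4.1. For all sufficiently large $s$ they are not zero-stable, and lowering the adjoint order by any fixed amount does not change this.

The threshold in Theorem 4.1 is not claimed to be optimal, and the proof of Theorem 5.1 gives no explicit $s_0$. The largest $s$ which admits a zero-stable method of type $(s,s-1)$ remains open. It is finite by Theorem 5.1, and BDF6 shows that it is at least six.
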